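# For Matrix Recovery, Robust Uniform Boundedness of Any Order at Least Two Implies the Rank Robust Null Space Property with Order-Optimal Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nuclear norm minimization robustly recovers matrices of rank $k$ when the measurement map has the Rank Robust Null Space Property (RRNSP). Ranjan and Vidyasagar derived the RRNSP from the Robust Uniform Boundedness Property (RUBP) of order $s=tk$ with ratio $\gamma=C_2/C_1$. Their theorem needs $t\ge2$ and $\gamma<\sqrt t$, and gives the null space constant $\rho=\gamma/\sqrt t$.**

**We prove the implication for every order $s\ge2$, however large $k$ is. If $\gamma-1$ is at most a small constant times $\min(t,\sqrt t)$, the RRNSP holds with $\rho$ of order $(\gamma-1)/\min(t,\sqrt t)$. Both the condition and $\rho$ are optimal up to absolute factors for all $s$ and $k$. In particular, a ratio of $1+c/k$ on matrices of rank two suffices to recover rank $k$. For $1\ll s\ll k$, the threshold is $\gamma=1+(1/4+o(1))\,s/k$. The underlying inequality is false for general measurement norms and for sparse vectors.**

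## I. Introduction

### A. Overview

The RUBP compares the $\ell_1$-norm of the measurements with the Frobenius norm on low-rank matrices. The main result of [1] states that it implies the RRNSP. That result requires the RUBP on matrices of at least twice the target rank, and its constant $\rho$ does not tend to zero as the map approaches an isometry.

This paper removes both limitations. The main step shows that an $\ell_1$ near-isometry on rank-two matrices forces certain Gaussian quadratic forms, built from the measurement matrices, to be nearly normal. This fact replaces the parallelogram law, which is not available in $\ell_1$.

### B. Problem Formulation

Let $X\in\mathbb R^{n_r\times n_c}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put $n=\min(n_r,n_c)$. We write $\|X\|_N$, $\|X\|_F$ and $\|X\|_4$ for the $\ell_1$-, $\ell_2$- and $\ell_4$-norms of the singular values. Let $X_{[j]}$ be the sum of the first $j$ terms of a singular value decomposition, and let $\mathcal M(s)$ be the set of matrices of rank at most $s$. Put
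$$\bar\theta_k(X)=\sum_{i\le k}\sigma_i,\qquad \theta_k(X)=\sum_{i>k}\sigma_i .$$

A measurement map has the form $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, with the Frobenius inner product. Given $y$ with $\|y-\mathcal A(X)\|_2\le\eta$, the decoder returns
$$\hat X\in\arg\min_Z\|Z\|_N\quad\text{s.t.}\quad\|\mathcal A(Z)-y\|_2\le\eta .$$
**Robust recovery of rank $k$** means that $\|\hat X-X\|_N$ is always bounded by a fixed linear combination of $\theta_k(X)$ and $\eta$.

The constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, are absolute and may change from line to line.

## II. Literature Review

*Definition 1:* The map $\mathcal A$ has the **RRNSP** of rank $k$, with constants $0\le\rho<1$ and $\tau\ge0$, if
$$\bar\theta_k(X)\le\rho\,\theta_k(X)+\tau\|\mathcal A(X)\|_2\quad\text{for all }X .$$

This property guarantees robust recovery of rank $k$; see [2, Chapter 4].

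*Definition 2:* The map $\mathcal A$ has the **RUBP** of order $s\le n$, with constants $0<C_1\le C_2$, if
$$C_1\|X\|_F\le\|\mathcal A(X)\|_1/m\le C_2\|X\|_F\quad\text{for all }X\in\mathcal M(s).$$

Throughout, we write
$$t=\frac sk,\qquad\gamma=\frac{C_2}{C_1},\qquad\varepsilon=\gamma-1,\qquad\Phi(X)=\frac{\|\mathcal A(X)\|_1}{mC_1}.$$
Thus $\|X\|_F\le\Phi(X)\le(1+\varepsilon)\|X\|_F$ on $\mathcal M(s)$.

Cai and Zhang [3] introduced this property under the name restricted uniform boundedness. They proved exact recovery when $t\ge2$ is an integer and $\gamma<\sqrt t$. Li and Chen [4] treated $\ell_q$ versions and obtained a robust null space property from orders exceeding $2k$. Foucart and Subramanian [5] analyzed hard thresholding when the order is a large multiple of $k$. The closest result is [1, Theorem 2]: if $t\ge2$ and $\gamma<\sqrt t$, the RRNSP holds with
$$\rho=\gamma/\sqrt t,\qquad\tau=\sqrt{k/m}/C_1 .\tag{1}$$

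More is known under the Rank Restricted Isometry Property (RRIP), which requires $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta_s\|X\|_F^2$ on $\mathcal M(s)$. The sharp recovery conditions are $\delta_s<\sqrt{(t-1)/t}$ for $t\ge4/3$ [6] and $\delta_s<t/(4-t)$ for $t<4/3$ [7]. They were recently extended to the matrix LASSO [8].

Under the RRIP, null space constants linear in $\delta_s$ are classical. They come from the parallelogram law [9] and pass from vectors to matrices by the method of [10]. Proposition 1 below shows that the corresponding statement under the RUBP has no vector version to transfer.

## III. Our Contribution

### A. RUBP of order above $k$ implies the RRNSP

We begin with an elementary estimate that has explicit constants.

*Theorem 1:* Suppose $\mathcal A$ has the RUBP of order $s$. Then for $1\le j<s$ and all $X$,
$$\|X_{[j]}\|_F\le\sqrt{\frac{\gamma^2-1}{s-j}}\;\theta_j(X)+\Phi(X).\tag{2}$$
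In particular, if $t>1$ and $\gamma<\sqrt t$, the RRNSP of rank $k$ holds with
$$\rho=\sqrt{\frac{\gamma^2-1}{t-1}},\qquad\tau=\frac{\sqrt{k/m}}{C_1}.$$

Whenever (1) applies, this $\rho$ is strictly smaller and $\tau$ is the same. However, (2) is of order $\sqrt\varepsilon$ for small $\varepsilon$. For small $t$ it therefore gives the RRNSP only when $\varepsilon\lesssim t^2$.

### B. RUBP of any order at least two implies the RRNSP

Our main result replaces $\sqrt\varepsilon$ by $\varepsilon$. Define
$$\omega(t)=\begin{cases}t/2,&0<t\le2,\\ \sqrt{t-1},&t\ge2.\end{cases}$$

*Theorem 2:* There is an absolute constant $K$ with the following property. Suppose $\mathcal A$ has the RUBP of order $s\ge2$, and put
$$\kappa=1+K\big(s^{-1/2}+\min(\varepsilon,1)\big).$$
Then for $1\le j\le s/2$ and all $X$,
$$\|X_{[j]}\|_F\le\frac{\kappa\,\varepsilon}{\sqrt{s-j}}\,\|X\|_N+K\,\Phi(X).\tag{3}$$
Moreover, for every $k\ge1$ such that $\lambda:=\kappa\varepsilon/\omega(t)<1/2$, the RRNSP of rank $k$ holds with
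$$\rho=\frac{\lambda}{1-\lambda},\qquad\tau=K\max(1,t^{-1/2})\,\frac{\sqrt{k/m}}{C_1}.$$

### C. The constants are of optimal order

*Theorem 3:* Let $s\ge2$ and $k\ge1$.

1) Let $\gamma=1+\varepsilon>1$, and suppose $t\ge2$ or $\gamma\le2$. Some map has the RUBP of order $s$ with ratio less than $\gamma$ and annihilates a matrix $H\ne0$ with
$$\bar\theta_k(H)\ge\frac{\varepsilon}{\min(\gamma,2)^3\,\omega(t)}\,\theta_k(H).$$

2) Let $0<\eta\le1$. Some map has the RUBP of order $s$ with ratio at most $1+\eta\min(t,1)$, while its RRNSP of rank $k$ requires
$$\tau\ge c\max\big(1,\sqrt{\eta/t}\big)\sqrt{k/m}/C_1 .$$

Consider all maps, in all dimensions, that have the RUBP of order $s$ with ratio at most $\gamma$. Let $\gamma^*(s,k)$ be the supremum of the $\gamma$ for which all of them have the RRNSP of rank $k$. Let $\rho^*(s,k,\gamma)$ be the infimum of the constants $\rho$ valid for all of them.

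*Corollary 1:* For all $s\ge2$ and $k\ge1$,
$$c\,\omega(t)\le\gamma^*(s,k)-1\le16\,\omega(t).$$
For $s\le k$,
$$\gamma^*(s,k)=1+\frac{s}{4k}\Big(1+O\big(t+s^{-1/2}\big)\Big).$$
For $0<\varepsilon\le c\,\omega(t)$, the constant $\rho^*$ is within an absolute factor of $\varepsilon/\omega(t)$, and
$$\rho^*(s,k,\gamma)=\frac{\varepsilon}{\omega(t)}\Big(1+O\big(s^{-1/2}+\varepsilon+\varepsilon/\omega(t)\big)\Big).$$

The next statement shows that Theorem 2 needs order two, the $\ell_1$-structure and the matrix structure.

*Proposition 1:*

1) For every $\gamma>1$, some map has the RUBP of order one with ratio less than $\gamma$ and fails the RRNSP of rank one.

2) For $t\le1/2$, some seminorm on $\mathbb R^{2k\times2k}$ vanishes at $I_{2k}$ and lies between $\|X\|_F$ and $\sqrt{1+t^2}\,\|X\|_F$ on $\mathcal M(s)$.

3) The vector analogue of (3) fails. No constant $K$ gives $\|x\|_\infty\le K(\varepsilon\|x\|_1+\|Mx\|_1)$ for all $x$, all $\varepsilon>0$, and all matrices $M$ satisfying $\|z\|_2\le\|Mz\|_1\le(1+\varepsilon)\|z\|_2$ on 2-sparse vectors $z$.

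## IV. Proofs

### A. Proof of Theorem 1

We combine the sign functional used in [5] with a splitting of the tail in the spirit of [6]. Let $X=\sum_i\sigma_ip_iq_i^\top\ne0$ be a singular value decomposition, and write $\theta_i=\theta_i(X)$.

Let $l\ge j$ be the least index with $\sigma_{l+1}\le\theta_l/(s-l)$. The index $s-1$ qualifies, so $l<s$. For $j\le i<l$ we have $\theta_{i+1}/(s-i-1)\le\theta_i/(s-i)$. Together with $\theta_l\le\theta_j$, this gives $\theta_l/\sqrt{s-l}\le\theta_j/\sqrt{s-j}$. It therefore suffices to prove (2) with $l$ in place of $j$.

Put
$$G=\frac1{mC_1}\sum_i\operatorname{sgn}\langle A_i,X_{[l]}\rangle\,A_i,\qquad d_i=p_i^\top Gq_i .$$
Then $\langle G,Z\rangle\le\Phi(Z)$ for all $Z$. Taking $Z=\sum_{i\in I}d_ip_iq_i^\top$ shows that $\sum_{i\in I}d_i^2\le\gamma^2$ whenever $|I|\le s$. Also $\langle G,X_{[l]}\rangle=\Phi(X_{[l]})\ge\|X_{[l]}\|_F$, so $\sum_{i\le l}d_i^2\ge1$.

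Hence any $s-l$ of the numbers $|d_i|$, $i>l$, sum to at most $\sqrt{(s-l)(\gamma^2-1)}$. The weights $\sigma_i$, $i>l$, sum to $\theta_l$ and are at most $\theta_l/(s-l)$. Consequently
$$\|X_{[l]}\|_F\le\langle G,X\rangle+\sum_{i>l}\sigma_i|d_i|\le\Phi(X)+\theta_l\sqrt{\frac{\gamma^2-1}{s-l}}.$$
The RRNSP follows from $\bar\theta_k(X)\le\sqrt k\,\|X_{[k]}\|_F$ and $\Phi(X)\le\|\mathcal A(X)\|_2/(C_1\sqrt m)$. ∎

### B. The asymmetry of a Gaussian quadratic form

To prove Theorem 2, we test the RUBP on random low-rank matrices sampled from $X$. This is a Gaussian form of Maurey's empirical method. An Edgeworth expansion describes the effect of reversing the sign of the sample, and Richardson extrapolation removes its leading term. These three devices are classical. The new point is that the RUBP itself controls the remainder (Lemma 2).

We use two standard facts. First, for polynomials of degree at most four in Gaussian variables, any two fixed $L^q$-norms with $1\le q<\infty$ are equivalent, uniformly in the number of variables [12, Chapter 5]. Second, for all $y\ge0$,
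$$\Big|\sqrt y-1-\frac{y-1}2\Big|\le\frac{(y-1)^2}2,\tag{4}$$
$$\sqrt y=1+\frac{y-1}2-\frac{(y-1)^2}8+O(|y-1|^3).\tag{5}$$

For a number $a$ and a random variable $\xi$, put $\Gamma(a,\xi)=\mathbb E|a+\xi|-\mathbb E|a-\xi|$. Define
$$\psi(a,V)=-\frac{16}{3\pi}\int_0^\infty x\sin(ax)\,e^{-Vx^2/2}\,dx .$$
Then $|\psi|\lesssim V^{-1}$ and $|\partial_V\psi|\lesssim V^{-2}$.

*Lemma 1:* Let $S$ be symmetric and let $(g,g_0)$ be standard Gaussian. Suppose $\xi=g^\top Sg-\operatorname{tr}S+\beta g_0$ has variance $V=2\|S\|_F^2+\beta^2>0$. Then for every $a$,
$$\Gamma(a,\xi)=\operatorname{tr}(S^3)\,\psi(a,V)+O\big(\|S\|_4^4/V^{3/2}\big).$$

*Proof:* By scaling, take $V=1$. Let $\mu_i$ be the eigenvalues of $S$, and put $q=\sum\mu_i^4$. If some $\mu_i^2>1/32$, then $q\gtrsim1$, while $\Gamma$ and $\operatorname{tr}(S^3)\psi$ are bounded. So assume that all $\mu_i^2\le1/32$.

The characteristic function of $\xi$ at $x>0$ has modulus and argument
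$$R=e^{-\beta^2x^2/2}\prod_i(1+4\mu_i^2x^2)^{-1/4},\qquad\Theta=\tfrac12\sum_i\big(\arctan(2\mu_ix)-2\mu_ix\big).$$
The formula $|y|=\frac2\pi\int_0^\infty(1-\cos xy)x^{-2}dx$ gives
$$\Gamma(a,\xi)=\frac4\pi\int_0^\infty\sin(ax)\,R\sin\Theta\,\frac{dx}{x^2}.$$

Since $|\arctan y-y|\le|y|^3/3$, the Cauchy–Schwarz inequality gives $|\Theta|\le\sqrt q\,x^3$. Thus $|\sin\Theta-\Theta|\le\Theta^2\le qx^6$. Since $|\arctan y-y+y^3/3|\le y^4$, we have $\Theta=-\frac43\operatorname{tr}(S^3)x^3+O(qx^4)$. Finally, $0\le\log R+x^2/2\le2qx^4$, so $0\le R-e^{-x^2/2}\le2qx^4R$. Combining these estimates,
$$\big|R\sin\Theta+\tfrac43\operatorname{tr}(S^3)x^3e^{-x^2/2}\big|\lesssim q\,(x^4+x^7)R .$$

By concavity, $\log(1+4\mu_i^2x^2)\ge32\mu_i^2\log(1+x^2/8)$. Also $x^2/2\ge4\log(1+x^2/8)$. Hence $R\le(1+x^2/8)^{-4}$, and the error divided by $x^2$ integrates to $O(q)$. ∎

### C. What the RUBP of order two says about the measurement matrices

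Inequality (3) is homogeneous, so assume $\|X\|_N=1$. Write $X=P_1HP_2^\top$, where $P_1,P_2$ have $n$ orthonormal columns and
$$H=\operatorname{diag}(h_1,\dots,h_n),\qquad h_1\ge\dots\ge h_n\ge0,\qquad\operatorname{tr}H=1 .$$
Replacing each $A_i$ by $P_1^\top A_iP_2$ preserves the RUBP, so we may take $X=H$. Put
$$h=h_1,\qquad p=\|H\|_F^2\le h,\qquad\nu=\Phi(H).$$
If $\varepsilon>1$, then $\sqrt{\gamma^2-1}\le\sqrt3\,\varepsilon$, and (3) follows from (2). So assume $\varepsilon\le1$.

For a function $F$ of a matrix $A$, write
$$\mathsf M[F]=\frac{\sqrt{2/\pi}}{mC_1}\sum_{i=1}^mF(A_i).$$
With each $A$ we associate
$$B=H^{1/2}AH^{1/2},\qquad S=\tfrac12(B+B^\top),\qquad T=\tfrac12(B-B^\top),$$
$$\beta=\|H^{1/2}Ae_1\|_2,\qquad\Lambda=\sqrt{(\beta^2+\|B\|_F^2)/2}.$$
Note that $\operatorname{tr}S=\langle A,H\rangle$. For any matrix $Z$, let $D(Z)=\|Z\|_4^4/\|Z\|_F^3\le\|Z\|_F$. We read $0/0$ as $0$.

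Let $u=H^{1/2}g$, $u'=H^{1/2}g'$, $v$ and $v'$ be independent $N(0,H)$ vectors, with $g,g'$ standard Gaussian. The variables $\|u\|_2^2-1$, $\langle u,v\rangle$ and $u_1$ are centered, with variances $2p$, $p$ and $h$. Each is therefore $O(\sqrt h)$ in every fixed $L^q$.

*Lemma 2:* The RUBP of order two implies
$$\mathsf M[D(S)]\lesssim\varepsilon+h,\qquad\mathsf M\big[(\sqrt2\|S\|_F-\beta)^2/\Lambda\big]\lesssim\varepsilon+h,\tag{6}$$
$$\mathsf M\big[\|B\|_F\,\mathbf 1\{\|B\|_F>2\beta\}\big]\lesssim\varepsilon+h^{3/2}.\tag{7}$$

*Proof:* Put $Q=\|Bg\|_2^2$ and $Q'=\|Bg'\|_2^2$. Then $\mathbb EQ=\|B\|_F^2$ and $\operatorname{Var}Q=2\|B\|_4^4$. Each matrix $Z$ in the following table has rank at most two. Given $u$ and $u'$, the variable $\langle A,Z\rangle$ is centered Gaussian with the listed variance $V_Z$.

| $Z$ | $V_Z$ |
|---|---|
| $Z_\alpha=\sqrt\alpha\,ve_1^\top+\sqrt{1-\alpha}\,v'u^\top$, $0\le\alpha\le1$ | $\alpha\beta^2+(1-\alpha)Q$ |
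| $(vu^\top+v'u'^\top)/\sqrt2$ | $(Q+Q')/2$ |
| $(vu^\top+uv^\top)/\sqrt2$ | $2\lVert Sg\rVert_2^2$ |
| $(vu^\top-uv^\top)/\sqrt2$ | $2\lVert Tg\rVert_2^2$ |

In the first row,
$$\|Z_\alpha\|_F^2-1=\alpha(\|v\|_2^2-1)+(1-\alpha)(\|v'\|_2^2\|u\|_2^2-1)+2\sqrt{\alpha(1-\alpha)}\,\langle v,v'\rangle u_1.\tag{8}$$
In the second row, $\|Z\|_F^2=\frac12(\|u\|_2^2\|v\|_2^2+\|u'\|_2^2\|v'\|_2^2)+\langle u,u'\rangle\langle v,v'\rangle$. In the last two, $\|Z\|_F^2=\|u\|_2^2\|v\|_2^2\pm\langle u,v\rangle^2$.

In every case the mean and second moment of $\|Z\|_F^2-1$ are $O(h)$. By (4), $\mathbb E\|Z\|_F=1+O(h)$, and the RUBP gives
$$\mathsf M\big[\mathbb E\sqrt{V_Z}\big]=\mathbb E\,\Phi(Z)=1+O(\varepsilon+h).\tag{9}$$

*Step 1: a bound on $D(B)$.* Use the second derivative of the square root, then Cauchy–Schwarz, then the equivalence of moments:
$$\mathbb E\sqrt{\frac{Q+Q'}2}-\mathbb E\sqrt Q\gtrsim\mathbb E\frac{(Q-Q')^2}{(Q+Q')^{3/2}}\ge\frac{(\mathbb E|Q-Q'|)^2}{\mathbb E(Q+Q')^{3/2}}\gtrsim D(B).$$
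Applying (9) to the second row and to $Z_0$ yields $\mathsf M[D(B)]\lesssim\varepsilon+h$.

*Step 2: proof of (6).* Inequality (4) with $y=(\beta^2+Q)/(2\Lambda^2)$ gives $\Lambda\le\mathbb E\sqrt{(\beta^2+Q)/2}+D(B)$. By (9) for $Z_{1/2}$, it follows that $\mathsf M[\Lambda]\le1+C(\varepsilon+h)$.

The four numbers
$$(b_1,b_2,b_3,b_4)=(\beta,\ \beta,\ \sqrt2\|S\|_F,\ \sqrt2\|T\|_F)$$
have quadratic mean $\Lambda$. By Jensen's inequality and (9), applied to $Z_1$ and the last two rows, $\mathsf M[b_i]\ge1-C(\varepsilon+h)$ for each $i$. Their arithmetic mean $\bar b$ satisfies
$$\Lambda-\bar b\ge\frac{\Lambda^2-\bar b^2}{2\Lambda}=\frac1{32\Lambda}\sum_{i<l}(b_i-b_l)^2 .$$
So $\mathsf M[(b_i-b_l)^2/\Lambda]\lesssim\varepsilon+h$ for all $i,l$. This includes the second bound in (6).

If $b_3\ge\Lambda/2$, then $\|B\|_F\le4\|S\|_F$. Since $\|S\|_4\le\|B\|_4$, we get $D(S)\le64D(B)$. If $b_3<\Lambda/2$, choose $i$ with $b_i\ge\Lambda$. Then $D(S)\le\Lambda\le4(b_i-b_3)^2/\Lambda$. The two cases give the first bound in (6).

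*Step 3: proof of (7).* The three terms on the right of (8) are centered and uncorrelated. By (5), $\mathbb E\|Z_\alpha\|_F$ is therefore a quadratic polynomial in $\alpha$, up to an error $O(h^{3/2})$. Put $F(\alpha)=\sqrt{\alpha\beta^2+(1-\alpha)Q}$. By the RUBP, $\mathsf M[\mathbb EF(\alpha)]$ equals the same polynomial up to $O(\varepsilon+h^{3/2})$.

The fourth difference at $\alpha=0,\frac14,\frac12,\frac34,1$ annihilates the polynomial. The fourth difference of $F$ is $4^{-4}F^{(4)}$ at some interior point, and $F^{(4)}=-\frac{15}{16}(\beta^2-Q)^4F^{-7}$. Hence
$$\mathsf M\Big[\mathbb E\frac{(Q-\beta^2)^4}{(Q+\beta^2)^{7/2}}\Big]\lesssim\varepsilon+h^{3/2}.$$
Since $\mathbb EQ^2\le3(\mathbb EQ)^2$, the Paley–Zygmund inequality gives $Q\ge\|B\|_F^2/2$ with probability at least $1/12$. If $\|B\|_F>2\beta$, then on this event $Q>2\beta^2$, and the fraction is at least $c\|B\|_F$. This proves (7). ∎

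### D. The case of order two

*Lemma 3:* The RUBP of order two implies $h\lesssim\varepsilon+\nu$.

*Proof:* For $|\alpha|\le1/2$, put
$$X_\alpha=\big(e_1+\sqrt{1-\alpha^2}\,v\big)e_1^\top+\alpha uu^\top\in\mathcal M(2).$$
We compute $\Delta(\alpha)=\mathbb E\Phi(X_\alpha)-\mathbb E\Phi(X_{-\alpha})$ in two ways, for $0<\alpha\le1/2$.

First, $\|X_{\pm\alpha}\|_F^2=2+U\pm2\alpha\zeta$, where
$$U=\big\|e_1+\sqrt{1-\alpha^2}\,v\big\|_2^2+\alpha^2\|u\|_2^4-2,\qquad\zeta=u_1^2+\sqrt{1-\alpha^2}\,u_1\langle u,v\rangle .$$
Here $\mathbb E\zeta=h$, $\|\zeta\|_{L^3}\lesssim h$ and $\|U\|_{L^3}\lesssim\sqrt h$. Apply (5) to $\|X_{\pm\alpha}\|_F^2/2$ and subtract. The linear terms give $\sqrt2\,\alpha h$. The quadratic terms give $O(\mathbb E|U\zeta|)=O(h^{3/2})$, and the remainders are $O(h^{3/2})$. By the RUBP,
$$\Delta(\alpha)=\sqrt2\,\alpha h+O(h^{3/2}+\varepsilon).\tag{10}$$

Second, $\langle A,X_{\pm\alpha}\mp\alpha H\rangle$ has the law of $A_{11}\pm\xi$, where
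$$\xi=\alpha(g^\top Sg-\operatorname{tr}S)+\sqrt{1-\alpha^2}\,\beta g_0 .$$
By the triangle inequality,
$$\Delta(\alpha)=\sqrt{\pi/2}\;\mathsf M[\Gamma(A_{11},\xi)]+O(\nu).$$
The symmetry of $g_0$ gives $|\Gamma(A_{11},\xi)|\le2\alpha\,\mathbb E|g^\top Sg-\operatorname{tr}S|\lesssim\|B\|_F$. By (7), the measurement matrices with $\|B\|_F>2\beta$ contribute $O(\varepsilon+h^{3/2})$. Those with $B=0$ contribute nothing.

The remaining matrices have $\beta>0$, $\|S\|_F\le2\beta$ and $\Lambda\le2\beta$. For them, $\xi$ has variance
$$V=\beta^2+\alpha^2(2\|S\|_F^2-\beta^2)\ge\tfrac34\beta^2 ,$$
and Lemma 1 gives
$$\Gamma(A_{11},\xi)=\alpha^3\operatorname{tr}(S^3)\,\psi(A_{11},V)+O(\alpha^4D(S)).$$
Since $|\operatorname{tr}S^3|\le\|S\|_F\|S\|_4^2$, replacing $V$ by $\beta^2$ changes the main term by at most
$$C\alpha^5\,\frac{\|S\|_4^2}{\beta^{3/2}}\cdot\frac{\big|\sqrt2\|S\|_F-\beta\big|}{\beta^{1/2}}\lesssim\alpha^5\Big(D(S)+\frac{(\sqrt2\|S\|_F-\beta)^2}{\Lambda}\Big).$$
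Summing and using (6), we find a number $L$, independent of $\alpha$, such that
$$\Delta(\alpha)=L\alpha^3+O(\alpha^4h+h^{3/2}+\varepsilon+\nu).\tag{11}$$

For $0<\alpha\le1/4$, evaluate $8\Delta(\alpha)-\Delta(2\alpha)$ by (10) and by (11). The terms in $L$ cancel, leaving
$$6\sqrt2\,\alpha h\le C(\alpha^4h+h^{3/2}+\varepsilon+\nu).$$
Fixing a small absolute value of $\alpha$ gives $h\le C'(h^{3/2}+\varepsilon+\nu)$, with $C'$ absolute.

If $C'\sqrt h\le1/2$, the lemma follows. Otherwise $h\gtrsim1$. In that case Theorem 1 at order two gives $h\le\sqrt{3\varepsilon}+\nu$, so $\varepsilon+\nu\gtrsim1\ge h$. ∎

### E. Proof of Theorem 2

Keep the normalization of Section IV-C. Write $x_j=\|H_{[j]}\|_F$, fix $1\le j\le s/2$, and put $r=s-j\ge s/2$. If $\sqrt s\,\nu>1$, then (2) gives $x_j\le\sqrt{6/s}+\nu\le4\nu$, which implies (3). So assume $\sqrt s\,\nu\le1$.

Put $j_0=\lfloor s/2\rfloor$ and $z=\sqrt s\,x_{j_0}$. By (2), $z\lesssim1$. Since $p\le x_{j_0}^2+h_{j_0}$ and $h_{j_0}\le x_{j_0}/\sqrt{j_0}$, we have
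$$sp\lesssim z,\qquad h\le x_j\le z/\sqrt s .\tag{12}$$

Let $Y=H_{[j]}/x_j$. It is positive semidefinite, with $\|Y\|_F=1$ and $\langle Y,H\rangle=x_j$. Let $u^{(i)}=H^{1/2}g^{(i)}$ be independent copies of $u$. For $1\le l\le r$, put
$$W_l=\frac1{\sqrt l}\sum_{i=1}^lu^{(i)}u^{(i)\top},\qquad\Delta_l=\mathbb E\Phi(Y+W_l)-\mathbb E\Phi(Y-W_l).$$
The matrices $Y\pm W_l$ belong to $\mathcal M(s)$. The difference of their squared norms is $4\langle Y,W_l\rangle\ge0$. The sum of their norms lies between $2$ and $2\sqrt{1+\|W_l\|_F^2}$. Therefore
$$\frac{2\langle Y,W_l\rangle}{\sqrt{1+\|W_l\|_F^2}}\le\|Y+W_l\|_F-\|Y-W_l\|_F\le2\langle Y,W_l\rangle.\tag{13}$$

*Upper bound on $\Delta_r$.* The variable $\langle A,W_l-\sqrt l\,H\rangle$ is the centered Gaussian quadratic form with matrix $I_l\otimes S/\sqrt l$. Its variance $2\|S\|_F^2$ does not depend on $l$. Lemma 1, with no linear term, and (6) give
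$$\Delta_l=\frac{L'}{\sqrt l}+O\Big(\frac{\varepsilon+h}l+\sqrt l\,\nu\Big),$$
where $L'$ is independent of $l$. By (13) and the RUBP, $|\Delta_1|\lesssim x_j+\varepsilon$. Hence $|L'|\lesssim x_j+\varepsilon+\nu$, and by (12),
$$|\Delta_r|\lesssim\varepsilon/\sqrt s+z/s+\sqrt s\,\nu .\tag{14}$$

*Lower bound on $\Delta_r$.* Put $w=14h+3rp$, so that $w\lesssim z$ by (12). Then $\mathbb E\|W_r\|_F^2=1+(r+1)p\le1+w$, and hence $\mathbb E\|Y-W_r\|_F\le\sqrt{2+w}$.

The variable $\langle Y,W_r\rangle$ has mean $\sqrt r\,x_j$ and is a nonnegative combination of the squared coordinates $(g^{(i)}_a)^2$. Let $\mathbb E'$ denote expectation under the law with density $\langle Y,W_r\rangle/(\sqrt r\,x_j)$. This law is a mixture of the laws with densities $(g_a^{(i)})^2$.

Under each of these laws the coordinates remain independent and symmetric. The only change is that one squared coordinate has mean $3$ and variance $6$. It follows that $\mathbb E'\|u^{(i)}\|_2^4\le1+14h$, and that $\mathbb E'\langle u^{(i)},u^{(i')}\rangle^2\le3p$ for $i\ne i'$. Thus $\mathbb E'\|W_r\|_F^2\le1+w$. By the RUBP, (13) and Jensen's inequality for $\mathbb E'$,
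$$\Delta_r\ge\mathbb E\|Y+W_r\|_F-(1+\varepsilon)\,\mathbb E\|Y-W_r\|_F\ge\frac{2\sqrt r\,x_j}{\sqrt{2+w}}-\varepsilon\sqrt{2+w}.$$

*Proof of (3).* Combining the last inequality with (14) and $w\lesssim z\lesssim1$ gives
$$\sqrt{s-j}\;x_j\le\varepsilon(1+Cz)+C\big(\varepsilon/\sqrt s+z/s+\sqrt s\,\nu\big).\tag{15}$$
Lemma 3 gives $z/s\le h\lesssim\varepsilon+\nu$. So (15) with $j=j_0$ yields $z\lesssim\varepsilon+\sqrt s\,\nu$. Substituting this back into (15), we obtain for every $j\le s/2$
$$\sqrt{s-j}\;x_j\le\varepsilon\big(1+C\varepsilon+C/\sqrt s\big)+C\sqrt s\,\nu .$$
This is (3).

*Proof of the RRNSP.* Take $j=\min(k,j_0)$. Then $\bar\theta_k(X)\le(k/\sqrt j)\|X_{[j]}\|_F$, and
$$\sqrt{j(s-j)}\ge k\,\omega(t)\sqrt{1-s^{-2}},\qquad k/\sqrt j\le\sqrt{3k}\,\max(1,t^{-1/2}).$$
After enlarging $K$ in the definition of $\kappa$, inequality (3) gives
$$\bar\theta_k(X)\le\lambda\big(\bar\theta_k(X)+\theta_k(X)\big)+C\sqrt k\max(1,t^{-1/2})\,\Phi(X).$$
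Rearranging, and using $\lambda<1/2$ and $\Phi(X)\le\|\mathcal A(X)\|_2/(C_1\sqrt m)$, completes the proof. ∎

### F. Proofs of Theorem 3 and Corollary 1

Let $A$ be an integrable random matrix, and put $\Phi_0(X)=\mathbb E|\langle A,X\rangle|$. Take independent copies of $A$ as measurement matrices. Almost surely they annihilate $\ker\Phi_0$, and $\|\mathcal A(X)\|_1/m\to\Phi_0(X)$ uniformly on the unit sphere. So finite maps approximate $\Phi_0$ within any factor greater than one. Taking $A$ Gaussian, this applies to every Euclidean seminorm.

*Proof of Theorem 3, part 1.* We adapt the extremal example of [6]. Let $\Phi_0(X)$ be the Frobenius distance from $X$ to the line spanned by a matrix $H$. Since $|\langle X,H\rangle|\le\|X\|_F\|H_{[s]}\|_F$ on $\mathcal M(s)$, the squared ratio of $\Phi_0$ at order $s$ is at most
$$1+\|H_{[s]}\|_F^2\big/\|H-H_{[s]}\|_F^2 .\tag{16}$$
Take $d=\lfloor d_0\rfloor+1$, with $d_0$ and $H$ as follows.

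- If $t\ge2$, let $d_0=2(s-k)\gamma^2/(\gamma^2-1)$, $b=1/(\gamma\sqrt{t-1})$ and $H=\operatorname{diag}(I_k,bI_d)$.
- If $t<2$, let $d_0=s\gamma^2/(\gamma^2-1)$, $b=1$ and $H=I_d$.

In both cases (16) would equal $\gamma^2$ with $d_0$ in place of $d$, so it is less than $\gamma^2$. Also $\bar\theta_k(H)\ge\frac k{db}\,\theta_k(H)$.

The quantity $k/(d_0b)$ equals $(\gamma^2-1)/(2\gamma\omega(t))$ in the first case and $(\gamma^2-1)/(2\gamma^2\omega(t))$ in the second. Under the hypotheses, it is at least $\varepsilon/(\min(\gamma,2)^2\omega(t))$. Finally, $d/d_0\le1+(1-\gamma^{-2})/2\le\min(\gamma,2)$. ∎

*Proof of Theorem 3, part 2.* Work with square matrices of size $\max(k,s)$. Let $J=\operatorname{diag}(I_k,0)/\sqrt k$ and $q=\min(1,t/\eta)$. Let $G$ be standard Gaussian on $J^\perp$, and let $g_0$ be an independent standard normal variable. Take $A=2(1-q)G$ or $A=2(qG+\sqrt q\,g_0J)$, each with probability $1/2$.

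For $X\in\mathcal M(s)$ with $\|X\|_F=1$, put $y=\langle X,J\rangle^2\le t$. Then
$$\sqrt{\pi/2}\;\Phi_0(X)=(1-q)\sqrt{1-y}+q\sqrt{1-y+y/q}.$$
This is the expected square root of a variable with mean $1$ and variance $y^2(1/q-1)$. It equals $1$ if $t\ge\eta$, and by (4) it lies in $[1-\eta t/2,1]$ otherwise. So the ratio is less than $1+\eta\min(t,1)$.

Since $\mathbb E\langle A,J\rangle^2=2q$, a large sample has the required ratio, with $C_1\ge1/3$ and $\|\mathcal A(J)\|_2^2\le3qm$. The RRNSP at $X=J$ then forces $\sqrt k\le\tau\sqrt{3qm}$. ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bounds on $\rho^*$, and part 1 of Theorem 3 gives the lower bounds. Since $\kappa\le1+2K$, Theorem 2 also gives $\gamma^*-1\ge c\,\omega(t)$.

For $t\le1$, Theorem 2 and (16) with $H=I_{2k}$ give
$$\frac{t/4}{1+K(s^{-1/2}+t)}\le\gamma^*-1\le(1-t/2)^{-1/2}-1 .$$
The right side equals $t/4+O(t^2)$ and is at most $\omega(t)$. For $t\ge2$, part 1 of Theorem 3 gives $\gamma^*-1\le8\omega(t)$. For $1<t<2$, monotonicity in the order gives $\gamma^*(s,k)\le\gamma^*(2k,k)\le9\le1+16\omega(t)$. ∎

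### G. Proof of Proposition 1

*Part 1.* The obstruction is the one known for the RRIP [11]. On $2\times2$ matrices,
$$(X_{11}+X_{22})^2+(X_{12}-X_{21})^2=\|X\|_F^2+2\det X .$$
The square root of this expression is a Euclidean seminorm. It equals $\|X\|_F$ on $\mathcal M(1)$ and vanishes at $\operatorname{diag}(1,-1)$. Approximate it as in Section IV-F.

*Part 2.* For each $Z\in\mathcal M(s)$ with $\|Z\|_F=1$, choose an orthogonal projector $P$ of rank $2k-2s$ with $PZ=ZP=0$. Put $A_Z=Z-\operatorname{tr}(Z)P/(2k-2s)$. Then $\operatorname{tr}A_Z=0$, $\langle A_Z,Z\rangle=1$, and
$$\|(A_Z)_{[s]}\|_F^2\le1+\frac{s^2}{(2k-2s)^2}\le1+t^2 .$$
The seminorm $X\mapsto\sup_Z|\langle A_Z,X\rangle|$ has the stated properties.

*Part 3.* Let $\varphi$ be the standard normal density, and put $f(x)=x\varphi(x)$. Fix $0<w\le1/2$ and let $b(x)=f(x/w)/(w\varphi(x))$. Constants $C_w$ may depend on $w$. Define
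$$P(y\mid x)=\varphi\big(y+\eta(x+b(x))\big)+\eta\,b(x)\,w^{-2}f(y/w).$$
For small $\eta>0$, the first term is at least $ce^{-x^2-y^2}$, and the second is at most $C_w\eta e^{-x^2-y^2}$ in modulus. So $P(\cdot\mid x)$ is a probability density, and its mean is $-\eta x$.

Let $\xi_0$ be standard normal. Given $\xi_0$, let $\xi_1,\dots,\xi_d$ be independent with density $P(\cdot\mid\xi_0)$. Taylor's formula gives $P(y\mid x)=\varphi(y)+\eta\chi(x,y)+R(x,y)$, where $\int(1+|y|)|R|\,dy\le C_w\eta^2(1+|x|)^3$ and
$$\varphi(x)\chi(x,y)=-f(x)f(y)-w^{-1}f(x/w)f(y)+w^{-3}f(x/w)f(y/w).$$

Let $a_1^2+a_2^2=1$. We claim that for all $i<l$,
$$\big|\mathbb E|a_1\xi_i+a_2\xi_l|-\sqrt{2/\pi}\big|\le\eta w+C_w\eta^2 .$$
If $i\ge1$, the term linear in $\eta$ vanishes because $\chi$ is odd in $x$. If $i=0$, integrate $\varphi\chi$ against $|a_1x+a_2y|$. The first and third terms cancel by scaling. Since $\int f=0$, the second term has modulus
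$$\Big|\iint\big(|a_1wx+a_2y|-|a_2y|\big)f(x)f(y)\,dx\,dy\Big|\le w .$$
This proves the claim.

Now let $x^*=(\eta,1/d,\dots,1/d)$. Given $\xi_0$, the sum $\sum_ix_i^*\xi_i$ has mean zero, and its $L^1$-norm is at most $C_w/\sqrt d$. Take many independent, suitably normalized copies of $(\xi_0,\dots,\xi_d)$ as the rows of $M$. The proposed inequality at $x^*$ would give
$$\eta\le CK\big(\eta w+C_w\eta^2+C_w/\sqrt d\big).$$
This fails if we choose $w$ small, then $\eta$ small, then $d$ large. ∎

## V. Conclusion

We have shown that the RUBP implies the RRNSP at every order $s\ge2$, with a null space constant linear in $C_2/C_1-1$. For every order and rank, the admissible range of $C_2/C_1-1$ and the resulting constant $\rho$ are optimal up to absolute factors. For $1\ll s\ll k$, the leading term of the threshold is exact.

We have not computed the constant $K$. For $t\ge2$, our improvement over [1] is in $\rho$, and we do not claim a range larger than $C_2/C_1<\sqrt t$. The exact value of $\gamma^*(s,k)$ at a fixed order, such as $s=2$, is left open.
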